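# A Short Proof of Sample Complexity for Groupwise Item Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender can be debiased by fitting a second model to its outputs under groupwise item fairness constraints. Zhang et al. state risk and fairness guarantees for this method. Their theorem is false as printed, so we prove a corrected form and show by counterexamples that each of three corrections is needed. The proof consists of one rounding, one short induction and one moment estimate. It uses no covering numbers and quotes no result from learning theory, yet it improves the leading factor of the risk bound to its square root. For softmax networks with group-specific output biases, we also recover both printed inequalities once the sample size passes a distribution-free threshold.

## Introduction

Groupwise item fairness asks that each item be shown at about the same rate to every group of users. A debiaser can enforce this only on its training sample. It therefore needs two guarantees: it should remain nearly fair on new users, and it should be nearly as accurate as the best fair model.

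Theorem 1 of Zhang et al. asserts both guarantees for every class of finite pseudo-dimension and every bounded Lipschitz loss. That statement cannot be proved literally, for three reasons. First, its proof compares the learned model with the population optimum (their Equation 12), although the optimum may violate the sample constraints. When it does, the risk bound can fail at arbitrarily large sample sizes. Second, the fairness bound does not grow with the pseudo-dimension. Third, the risk bound omits the Lipschitz constant.

Our Theorem 1 keeps the original hypotheses and makes these three corrections. We round the outputs to a fixed grid before any data are drawn. The rounded loss is then close to the true loss everywhere, and it has few restrictions to any finite set. A single moment calculation finishes the argument. Theorem 2 is a separate supplement, which removes the feasibility obstacle for softmax networks with group-specific biases.

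## Proof Methods and Related Works

Generalization bounds of this kind usually follow one of three routes.

The route of Zhang et al. builds sample-dependent $L_2$ covers, transfers them to the loss, and applies a symmetrized maximal inequality. The size of the covers comes from Theorem 2.6.4 of van der Vaart and Wellner (1996), a form of the packing theorem of Haussler (1995). Hanneke and Shaeiri (2026) give a new proof of such a packing bound. Our argument needs none.

The Rademacher route (Mohri, Rostamizadeh, and Talwalkar 2018) combines the bounded differences inequality, symmetrization, contraction and a bound for finite classes. Here it would need a contraction inequality for vector outputs.

The most elementary route, and the closest to ours, is that of Anthony and Bartlett (1999, Chapters 12 and 17). It bounds covering numbers by discretization and counting. It then applies a symmetrization lemma for tail probabilities, random swaps, a reduction to a cover of the double sample, and Hoeffding's inequality. Rounding first lets us drop the covers, and one display replaces the remaining probabilistic steps.

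The simplification lies in this arrangement, and the ingredients are classical. The second sample is due to Vapnik and Chervonenkis (1971). Our count is a weak form of the generalization by Haussler and Long (1995) of the lemma of Sauer (1972), with the usual induction. Symmetrizing inside a convex function is standard (van der Vaart and Wellner 1996; Panchenko 2003); see Portier (2026) for a recent use of exponential moments.

On the fairness side, Donini et al. (2018) assume uniform convergence and keep the optimum feasible by widening the sample constraints. The last part of Theorem 1 uses their device. Chamon and Ribeiro (2020) state a guarantee for related constraints without widening, but Example 1 rules out such a guarantee in our general setting. Theorem 2 uses the matrix scaling of Sinkhorn (1967), whose stability is studied more generally by Nutz and Wiesel (2022). Group-dependent score shifts also appear in Xian, Yin, and Zhao (2023).

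## Method

### Preliminaries

Let $x_1,\dots,x_n$ be independent samples from a distribution on $\mathcal X$. The space is partitioned into groups $\mathcal X_s$, $s\in S$, of positive probability, and $n_s$ samples fall in group $s$. There are $m\ge2$ items and $|S|\ge 2$ groups. Recommenders map $\mathcal X$ to the probability simplex $\Delta^m$. We are given a recommender $\eta^U$, a class $\mathcal F$ of recommenders, and a loss $\Phi$.

Each coordinate of $\mathcal F$ has pseudo-dimension at most $d$, and $\Phi$ is $\beta$-Lipschitz with values in $[0,B]$ (Assumption 1 in the Appendix). Put $\kappa=1+\beta/B$. The symbol $\lesssim$ hides universal constants only. As usual, the suprema below are assumed measurable.

### Groupwise Item Fairness

Define the risk and the exposure of group $s$ by
$$R(\eta)=\mathbb E\,\Phi(\eta^U(x),\eta(x)),\qquad \mu_s(\eta)=\mathbb E[\eta(x)\mid x\in\mathcal X_s].$$
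Let $\widehat R$ and $\widehat\mu_s$ be the corresponding sample averages. Fix a solution $\eta^*$ of
$$\min_{\eta\in\mathcal F}R(\eta)\quad\text{s.t.}\quad \mu_s^j(\eta)-\mu_{s'}^j(\eta)\le C_j\quad\forall s,s',j,\tag{1}$$
and let $\widehat\eta$ denote any solution of
$$\min_{\eta\in\mathcal F}\widehat R(\eta)\quad\text{s.t.}\quad \widehat\mu_s^j(\eta)-\widehat\mu_{s'}^j(\eta)\le C_j\quad\forall s,s',j.\tag{2}$$
If $n_s=0$, we omit the sample constraints involving $s$ and read $1/n_s$ as $\infty$.

Write $L=\log\frac{m|S|}{\delta}+\log\frac{n}{md}$. The printed theorem claims that, with probability at least $1-\delta$,
$$R(\widehat\eta)\lesssim R(\eta^*)+\frac{Bmd\,L}{\sqrt n},\tag{3}$$
$$\mu_s^j(\widehat\eta)-\mu_{s'}^j(\widehat\eta)\lesssim C_j+\frac{L}{\sqrt{\min(n_s,n_{s'})}}\quad\forall s,s',j.\tag{4}$$

### Sample complexity analysis

Let $D=\widehat R(\widehat\eta)-\widehat R(\eta^*)$, and set
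$$\varepsilon=4B\sqrt{\frac{md\log(4m\kappa n)+\log(2/\delta)}{n}},\qquad
\varepsilon_s=4\sqrt{\frac{d\log(4n_s)+\log(2m|S|/\delta)}{n_s}}.$$

**Theorem 1.** *Let Assumption 1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every solution $\widehat\eta$ of (2) satisfies*
$$\big|R(\widehat\eta)-R(\eta^*)-D\big|\le2\varepsilon,\tag{5}$$
$$\mu_s^j(\widehat\eta)-\mu_{s'}^j(\widehat\eta)\le C_j+\varepsilon_s+\varepsilon_{s'}\quad\forall s,s',j.\tag{6}$$
*In particular, $R(\widehat\eta)\le R(\eta^*)+2\varepsilon$ whenever $\eta^*$ is feasible for (2).*

*On the same event, if the tolerances in (2) are widened to $C_j+\varepsilon_s+\varepsilon_{s'}$, every solution has risk at most $R(\eta^*)+2\varepsilon$ and exposure gaps at most $C_j+2\varepsilon_s+2\varepsilon_{s'}$.*

Equation 12 of Zhang et al. is exactly the assertion $D\le0$. Since (5) is two-sided, the excess risk is small precisely when $D$ is small.

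For $n\ge md$, the range in which both logarithms in $L$ are nonnegative, we have
$$\varepsilon\lesssim\frac{Bmd\,(L+\sqrt{\log\kappa})}{\sqrt n},\qquad \varepsilon_s\lesssim\frac{L+d}{\sqrt{n_s}}.\tag{7}$$
Thus the other two corrections only add to $L$ terms that do not grow with $n$. For comparison, the original fairness argument ends with an extra multiplicative factor $Bmd$ (their Equation 17), which its theorem statement drops.

### Softmax debiasers

Call $\mathcal F$ *closed under group shifts* if its members have positive coordinates and, for all $\eta\in\mathcal F$ and all vectors $b_s\in\mathbb R^m$, it contains the map
$$x\mapsto\operatorname{softmax}(\log\eta(x)+b_s),\qquad x\in\mathcal X_s.$$
This holds for any softmax architecture with a free output bias vector for each group.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal F$ be closed under group shifts. With probability at least $1-\delta$, every solution of the unmodified program (2) satisfies*
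$$D\le3\beta m\sqrt{\frac{m|S|+\log(1/\delta)}{n}}.$$

**Corollary 1.** *Let Assumption 1 hold, with $n\ge md$ and $L\ge\max(d,\sqrt{\log\kappa})$. Each of the following holds with probability at least $1-\delta$.*

1. *For program (2), inequality (4) holds, and (3) holds whenever $\eta^*$ is feasible.*
2. *For the widened program, (3) and (4) both hold.*
3. *For program (2), (3) and (4) both hold if $\mathcal F$ is closed under group shifts and $d^2L\ge\kappa^2m|S|$.*

Since $L\ge\log(n/d)$, all the numerical conditions hold once $n$ exceeds a threshold depending only on $m,|S|,d,\kappa$.

## Counterexamples

Take two items and two groups, with $B=1$ and $\delta=1/4$. Identify $(v,1-v)\in\Delta^2$ with $v\in[0,1]$. The first two examples use $\Phi(u,v)=|u-v|$.

**Example 1 (feasibility matters in (3)).** Let $x$ be uniform on $[0,1]$, with groups $[0,\frac12)$ and $[\frac12,1]$ and tolerances $C_j=\frac12$. Let $\eta^U(x)=x$, and let $\mathcal F$ consist of $\eta^U$ and the constant $\frac12$. Then $d=1$, $\eta^*=\eta^U$ and $R(\eta^*)=0$.

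Given $n_1,n_2>0$, the sample exposure gap of $\eta^*$ is continuous and symmetric about $\frac12$. So with probability $\frac12-2^{-n}$ only the constant is feasible, and then $R(\widehat\eta)=\frac14$. The right side of (3) tends to zero. Hence (3) fails even if its hidden constant may depend on the instance.

**Example 2 (dimension matters in (4)).** Take the uniform distribution on two groups of $10k$ points each, with $C_j=0$, $\eta^U=0$ and $n=9k$. Let $\mathcal F$ consist of the constant $1$ and the indicators of the $k$-subsets of $\mathcal X_1$. Its pseudo-dimension is $k$ or $k+1$, and $\eta^*=1$ is always feasible for (2).

Some $k$-subset of $\mathcal X_1$ misses the sample, and its indicator is feasible with sample risk zero. Every solution is therefore an indicator and has exposure gap $\frac1{10}$. But $L\le\log(18/\delta)$, so the right side of (4) tends to zero in probability as $k\to\infty$.

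**Example 3 ($\beta$ matters in (3)).** Take the uniform distribution on $2n$ points, split into two groups, with $C_j=0$ and $\eta^U$ injective. Let $\mathcal F$ consist of distinct constants: $v_0$, and one $v_A$ for each $n$-subset $A$. Then $d=1$ and every model is feasible. Set
$$\Phi(\eta^U(x),v_0)=1/n,\qquad\Phi(\eta^U(x),v_A)=\mathbf 1_A(x),$$
and interpolate to a Lipschitz function with values in $[0,1]$.

Some $A$ misses the sample, so every solution has sample risk zero. It is thus some $v_A$, with risk $\frac12$. The right side of (3) is $O(\log n/\sqrt n)$.

## Conclusion

The corrected guarantee for model-based debiasing follows from rounding, counting, and the inequalities of Jensen and Markov. Feasibility of the optimum is a separate issue, which either wider tolerances or group-specific biases resolve. We leave two questions open.

- **Dependence on the number of items.** Can the factor $m^{3/2}$ in Theorem 2 be reduced?
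- **Group-blind debiasers.** Which natural classes that do not see the group make $D$ small without widening?

## References

Anthony, M.; and Bartlett, P. L. 1999. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Chamon, L. F. O.; and Ribeiro, A. 2020. Probably approximately correct constrained learning. *NeurIPS*.

Donini, M.; Oneto, L.; Ben-David, S.; Shawe-Taylor, J.; and Pontil, M. 2018. Empirical risk minimization under fairness constraints. *NeurIPS*.

Hanneke, S.; and Shaeiri, A. 2026. Shattering, stars, and thresholds. arXiv:2612.37345.

Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 69.

Haussler, D.; and Long, P. M. 1995. A generalization of Sauer's lemma. *J. Combin. Theory A*, 71.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58.

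Mohri, M.; Rostamizadeh, A.; and Talwalkar, A. 2018. *Foundations of Machine Learning*. MIT Press.

Nutz, M.; and Wiesel, J. 2022. Stability of Schrödinger potentials and convergence of Sinkhorn's algorithm. arXiv:2201.10059.

Panchenko, D. 2003. Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.*, 31.

Portier, F. 2026. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

Sauer, N. 1972. On the density of families of sets. *J. Combin. Theory A*, 13.

Sinkhorn, R. 1967. Diagonal equivalence to matrices with prescribed row and column sums. *Amer. Math. Monthly*, 74.

van der Vaart, A. W.; and Wellner, J. A. 1996. *Weak Convergence and Empirical Processes*. Springer.

Vapnik, V. N.; and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16.

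Xian, R.; Yin, L.; and Zhao, H. 2023. Fair and optimal classification via post-processing. *ICML*.

Zhang, Y.; Adler, Y.; Dalirrooyfard, M.; Datta, T.; Volchenko, V.; Dickerson, J. P.; and Nevmyvaka, Y. Model-based debiasing for groupwise item fairness.

## Appendix

**Definition 1 (Pseudo-dimension).** A set $A\subseteq\mathbb R^k$ *shatters* $I\subseteq[k]$ if, for some thresholds $t_i$, the vectors $(\mathbf 1[a_i\ge t_i])_{i\in I}$, $a\in A$, take all $2^{|I|}$ values. Its pseudo-dimension is the largest such $|I|$. The pseudo-dimension of a class of real functions is the largest pseudo-dimension of its set of value vectors on a finite sequence of points.

**Assumption 1.**

- For each $j\in[m]$, the class $\{\eta^j:\eta\in\mathcal F\}$ has pseudo-dimension at most $d$, where $d\ge1$.
- The loss $\Phi:\Delta^m\times\Delta^m\to[0,B]$ satisfies $|\Phi(u,v)-\Phi(u,v')|\le\beta\|v-v'\|_1$.

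Here $d$ is the quantity $d_P(\mathcal F^1)$ of Zhang et al. Their Euclidean Lipschitz condition implies ours.

**Lemma 1.** *Let $\mathcal H$ be a class of maps $\mathcal X\to V\subseteq[0,1]^r$ whose coordinates have pseudo-dimension at most $d$, where $d\ge1$. Let $\ell:\mathcal X\times V\to[0,1]$ be $K$-Lipschitz in its second argument for $\|\cdot\|_\infty$, where $K\ge1$. With probability at least $1-\delta$,*
$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\ell(x_i,h(x_i))-\mathbb E\,\ell(x,h(x))\Big|\le4\sqrt{\frac{rd\log(4Kn)+\log(1/\delta)}{n}}.$$

*Proof.* Call the right side $2t$, and let $q=\lceil Kn\rceil$.

**Round.** Partition $V$ into cells according to $(\lfloor qv^1\rfloor,\dots,\lfloor qv^r\rfloor)$, and let $Q$ send each cell to one of its points. The function $g_h(x)=\ell(x,Qh(x))$ is everywhere within $K/q\le1/n\le t/2$ of $\ell(x,h(x))$. It therefore suffices to bound the deviations of the functions $g=g_h$ by $t$.

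**Count.** We claim that a set $A\subseteq\{0,\dots,q\}^k$ of pseudo-dimension at most $d$ has at most $(1+kq)^d$ elements. This is clear if $k=0$ or $d=0$. Otherwise let $A'$ be the set of its prefixes of length $k-1$. For $1\le v\le q$, let $A_v$ be the set of prefixes that extend in $A$ both by $v$ and by a smaller value. If $A_v$ shatters $I$, then $A$ shatters $I\cup\{k\}$ with $t_k=v$. Induction on $k$, with $M=1+(k-1)q$, gives
$$|A|=|A'|+\sum_{v=1}^q|A_v|\le M^d+qM^{d-1}\le(1+kq)^d.$$
Rounding does not increase pseudo-dimension, since $\lfloor qy\rfloor\ge c$ is equivalent to $y\ge\lceil c\rceil/q$. Applying the claim to each coordinate shows that the functions $g$ have at most $N=(1+2nq)^{rd}$ restrictions to any $2n$ points.

**Average.** Take an independent second sample $x_i'$ and independent uniform signs $\sigma_i$. Put $a_i(g)=g(x_i)-g(x_i')\in[-1,1]$. Then
$$\begin{aligned}
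\mathbb E\sup_g\cosh\Big(t\sum_i(g(x_i)-\mathbb Eg)\Big)
&\le\mathbb E\sup_g\cosh\Big(t\sum_ia_i(g)\Big)\\
&=\mathbb E\sup_g\cosh\Big(t\sum_i\sigma_ia_i(g)\Big)\le Ne^{nt^2/2}.
\end{aligned}$$
The first step is Jensen's inequality. The second holds because exchanging $x_i$ with $x_i'$ preserves the joint law. For the third, fix both samples, bound the supremum by the sum over the at most $N$ restrictions, and use
$$\mathbb E_\sigma\cosh\Big(t\sum_i\sigma_ia_i\Big)=\prod_i\cosh(ta_i)\le e^{nt^2/2}.$$

By Markov's inequality, some $g$ has deviation above $t$ with probability at most
$$Ne^{nt^2/2}/\cosh(nt^2)\le2Ne^{-nt^2/2}.$$
This is at most $\delta$, because $2N\le(10Kn^2)^{rd}\le(4Kn)^{2rd}$ and $e^{-nt^2/2}=(4Kn)^{-2rd}\delta^2$. ∎

**Proof of Theorem 1.** Apply Lemma 1 to $\mathcal F$ with $r=m$, $\ell(x,v)=\Phi(\eta^U(x),v)/B$, $K=m\kappa$ and failure probability $\delta/2$.

Conditionally on the group labels, the samples in group $s$ are independent draws from that group. Apply the lemma to each sampled group and each item, with $r=K=1$, $\ell(x,v)=v$ and failure probability $\delta/(2m|S|)$. After averaging over the labels, a union bound shows that with probability at least $1-\delta$,
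$$|\widehat R(\eta)-R(\eta)|\le\varepsilon,\qquad|\widehat\mu_s^j(\eta)-\mu_s^j(\eta)|\le\varepsilon_s\qquad\forall\eta\in\mathcal F,\ s,\ j.$$

The first bound, at $\widehat\eta$ and $\eta^*$, gives (5). The second, with the constraints of (2), gives (6). If $\eta^*$ is feasible, then $D\le0$ by optimality of $\widehat\eta$. Finally, the second bound makes $\eta^*$ feasible for the widened program, and the same deductions give the last assertion. ∎

This completes the main proof. The rest of the appendix treats the softmax supplement and the comparison with the printed bounds.

**Proof of Theorem 2.** We shift $\eta^*$ so that its sample exposures equal its original population exposures, and then bound the cost.

Fix a sampled group $s$. Let $p_1,\dots,p_{n_s}$ be the outputs of $\eta^*$ on its samples, and write $\mu_s,\widehat\mu_s$ for the exposures of $\eta^*$. The function
$$\psi(b)=\frac1{n_s}\sum_i\log\sum_jp_i^je^{b^j}-\langle\mu_s,b\rangle$$
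is unchanged when a constant is added to all coordinates of $b$. On the closed set $\{\max_jb^j=0\}$ it is at least $\log\min_{i,j}p_i^j+\sum_j\mu_s^j|b^j|$, and every $\mu_s^j$ is positive. So $\psi$ has a global minimizer $b$. The equation $\nabla\psi(b)=0$ says that the vectors $\widetilde p_i=\operatorname{softmax}(\log p_i+b)$ have average $\mu_s$.

Order the items so that $b^1\ge\dots\ge b^m$, and put $T_{ik}=\sum_{j\le k}(\widetilde p_i^j-p_i^j)$, so that $T_{i0}=T_{im}=0$. Before normalization, the shift multiplies the first $k$ entries by at least $e^{b^k}$ and the others by at most $e^{b^k}$. Hence $T_{ik}\ge0$. Since $\widetilde p_i^k-p_i^k=T_{ik}-T_{i,k-1}$,
$$\sum_i\|\widetilde p_i-p_i\|_1\le2\sum_{k=1}^m\sum_iT_{ik}=2n_s\sum_{k=1}^m\sum_{j\le k}(\mu_s^j-\widehat\mu_s^j)\le m\,n_s\|\mu_s-\widehat\mu_s\|_1.$$
The last step holds because a partial sum of a vector with zero sum is at most half its $\ell_1$ norm.

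Shifting every sampled group in this way gives $\widetilde\eta\in\mathcal F$ with $\widehat\mu_s(\widetilde\eta)=\mu_s(\eta^*)$. It is feasible for (2), so
$$D\le\widehat R(\widetilde\eta)-\widehat R(\eta^*)\le\beta mW,\qquad W=\sum_{s:\,n_s>0}\frac{n_s}n\|\widehat\mu_s-\mu_s\|_1.$$
If $s_i$ denotes the group of $x_i$, then
$$W=\max_{w\in\{\pm1\}^{S\times m}}\frac1n\sum_{i=1}^n\langle w_{s_i},\eta^*(x_i)-\mu_{s_i}\rangle.$$
For fixed $w$, the summands are independent, centered and lie in $[-2,2]$. The average of $n$ such variables exceeds $u>0$ with probability at most $e^{-nu^2/8}$ (Hoeffding 1963). A union bound over the $2^{m|S|}$ choices of $w$ gives $W\le3\sqrt{(m|S|+\log(1/\delta))/n}$ with probability at least $1-\delta$. ∎

**Proof of (7) and Corollary 1.** For $n\ge md$ we have $L\ge\log(m|S|/\delta)\ge\log4>1$ and $\log n\le L+d$. Therefore
$$\frac{n\varepsilon^2}{16B^2}\le md(3L+d+\log\kappa)+L,\qquad\frac{n_s\varepsilon_s^2}{16}\le d(2L+d)+2L,$$
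which gives (7). Parts 1 and 2 now follow from Theorem 1.

For part 3, apply both theorems with failure probability $\delta/2$, which changes (7) only by a constant factor. We have $\beta\le B\kappa$ and $m|S|+\log(2/\delta)\le2m|S|L$, so
$$D\le3Bm\sqrt{\frac{2\kappa^2m|S|L}{n}}\le\frac{3\sqrt2\,Bmd\,L}{\sqrt n}.$$
Together with (5), (6) and (7), this gives (3) and (4). ∎
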